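\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bGa}{\mathbf\Gamma}
\newcommand{\sE}{\mathsf E}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ete}{\mathcal E_{\rm test}}
\newcommand{\Etr}{\mathcal E_{\rm train}}
\newcommand{\ip}[1]{\langle #1\rangle}
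\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning Curves for Diffusion Models with Random Features Score\\
and Manifold Data in Polynomial Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the test and train errors of denoising score matching with a random
features score when the width $p$ and the sample size $n$ grow like powers of
the dimension $d$. George and Macris obtained these errors for hidden manifold
data when $p,n\asymp d$, conditionally on a Gaussian equivalence claim. They
found that a non-linear manifold loses much of the benefit of its low dimension
$D$. We prove a deterministic equivalent for data satisfying a Poincar\'e
inequality and all widths up to $nd/\mathrm{polylog}$. For linear manifolds it
gives explicit curves in every polynomial scaling within this range. For
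non-linear manifolds the errors depend only on the data covariance when
$p\ll d^2$, and this can fail at $p\asymp d^2$. When $d^k\ll p\ll d^{k+1}$,
$n\gg p$ and the activation is generic, we determine the errors exactly through
a scalar recursion with $k$ steps. For a bi-Lipschitz folding, large $k$ and
small noise, the test error is at most $D/d+o(1)$, as for a linear manifold. In
the proportional regime it is at least $1-o(1)$.
\end{abstract}

\section{Introduction}
\subsection{Generative modelling}
A diffusion model generates data by reversing a noising process. The reverse
dynamics needs the score of the noised distribution, which is fitted to $n$
samples by denoising score matching (DSM) \cite{vincent,song}. We study how the
accuracy of this fit depends on the sample size, the size of the model and the
geometry of the data. The score is a random features neural network (RFNN) with
$p$ neurons. Our main example of data is a $D$-dimensional hidden manifold in
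$\R^d$.

\subsection{Context of This Work}
The main theorem of George and Macris \cite{GM} gives the limits of the expected
test and train errors when $D,n,p$ are proportional to $d$. It assumes that a
self-consistent system has a differentiable solution. It also rests on a
Gaussian equivalence claim, proved there for polynomial non-linearities only.

Their formulas involve the data only through its covariance. A non-linear
manifold has a covariance of full rank, so its low dimension is largely
invisible. Higher-order statistics do reveal the manifold, but a network of
width $p\asymp d$ cannot use them. We ask what the learning curves are for wider
networks, and whether the benefit of low dimension returns.

\subsection{Our Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:de} gives a deterministic equivalent for both errors,
with concentration and a rate, whenever $p\ll nd$ up to logarithms. It needs no
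Gaussian equivalence or solvability hypothesis.
\item Theorem~\ref{thm:lin} makes this equivalent explicit for linear manifolds
in all polynomial scalings, including the transitions $p\asymp d^k$ and
$p\asymp n$. It does the same for general data when $p\ll d^2$. The theorem of
\cite{GM} is the case $p\asymp n\asymp d$.
\item Theorem~\ref{thm:stair}, our main result, gives the exact errors for
\emph{non-linear} manifolds when $d^k\ll p\ll d^{k+1}$ and $n\gg p$, for every
$k$. Here the data can no longer be replaced by Gaussian data.
\item Corollary~\ref{cor} shows that $d^2$ is the sharp width for that
replacement, and that polynomial width restores the benefit of low dimension.
\end{enumerate}

\subsection{Related Works}
Random features DSM in the proportional regime was analyzed in
\cite{GVM,bonnaire,GM}. Variants with rank constraints, finitely many noise
draws and conditioning appear in \cite{GMrank,urfinDD,kimlee}.
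Latourelle-Vigeant et al.\ \cite{LV} treat kernel DSM rigorously for log-Sobolev
data with $n\asymp d$. They show that the learned score is effectively linear,
and find the overfitting plateau that we meet again in
Proposition~\ref{prop:ext}. Urfin et al.\ \cite{urfinSB} describe the spectrum
of the kernel Gram matrix at polynomial sample sizes; their error formulas are
for $n\asymp d$. Morisset et al.\ \cite{morisset} derive deterministic
equivalents for regression with data augmentation when $p=O(n)$ and the feature
map has a bounded Lipschitz constant. Like them, we separate the noise average
of the features from the fluctuation around it.

In supervised learning, polynomial scalings were studied in
\cite{ghorbani,MMM,HLM}, and dimension-free equivalents were obtained in
\cite{DLM} under concentration hypotheses on the kernel eigenfunctions. Our
resolvent argument adapts the leave-one-out method of \cite{LLC}. The effective
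ridge appears in \cite{jacot}, and we take from \cite{GM} the device of
obtaining the test error as a derivative. Montanari and Wein \cite{MW} showed,
for rank-one estimation, that polynomials of large constant degree match
approximate message passing (AMP). Here we need the exact error at \emph{each}
degree, with coefficients depending arbitrarily on the manifold.

\section{Preliminaries}
\paragraph{Diffusion Models}
Fix $t>0$ and put $a=e^{-t}$, $h=1-a^2$. The noised data at time $t$ is
$y=ax+\sqrt h\,z$, where $x\sim P_0$ and $z\sim N(0,I_d)$ are independent. We
write $\E_z,\Var_z$ for moments over $z$ alone. We write $\hat\E$ for the
expectation over $(x,z)$ when $x$ is uniform on the i.i.d.\ training samples
$x_1,\dots,x_n$.

\paragraph{Score model: Random Features Neural Network}
Let $W\in\R^{p\times d}$ have i.i.d.\ $N(0,1)$ entries, and set
$\phi(y)=\varrho(Wy/\sqrt d)$ and $s_A=A\phi/\sqrt p$. For fixed $\lambda>0$,
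let $\hat A$ minimize
\[
\frac1d\hat\E\|\sqrt h\,s_A(y)+z\|^2+\frac{h\lambda}{dp}\|A\|_F^2 .
\]
The learned predictor of the noise is $\hat f=-\sqrt h\,s_{\hat A}$.

\begin{assumption}\label{as:act}
The activation $\varrho$ is $L$-Lipschitz. Its coefficients $\mu_m$ in the
orthonormal Hermite basis satisfy $\mu_0=0$ and $\sum_m\mu_m^2=1$.
\end{assumption}

\paragraph{Data Model}
\begin{assumption}\label{as:data}
For some $K\ge1$ we have $\Var F(x)\le K\,\E\|\nabla F(x)\|^2$ for all $C^1$
functions $F$. Moreover $\|\E x\|^2\le K$ and $|\E\|x\|^2/d-1|\le K/\sqrt d$.
\end{assumption}
In the hidden manifold model (HMM) \cite{goldt}, $x=\sigma(M\xi/\sqrt D)$. Here
$\xi\sim N(0,I_D)$, the matrix $M\in\R^{d\times D}$ has i.i.d.\ $N(0,1)$
entries, and $D/d\to\psi_D\in(0,1]$. As in \cite{GM}, $\sigma$ is Lipschitz,
with $\E\sigma(g)=0$, $\E\sigma(g)^2=1$ and $\nu_1=\E[g\sigma(g)]$ for
$g\sim N(0,1)$. Given $M$, Assumption~\ref{as:data} holds outside an event of
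probability $e^{-cd}$. The spectrum of $\Cov(x)$ has the same limit as that of
$\nu_1^2MM^T/D+(1-\nu_1^2)I$. Both facts are checked in
Appendix~\ref{app:other}.

\section{Main Results}
Assumptions~\ref{as:act} and~\ref{as:data} are in force throughout. Put
\[
\eps=\Big(\frac1d+\frac1n+\frac p{nd}\Big)\log^3(3ndp).
\]
All limits are taken as $d\to\infty$ with $\eps\to0$ and with
$t,\lambda,K,\varrho,\sigma$ fixed. Limits of random quantities are in
probability.

\subsection{Evaluation Metrics: Test and Train Errors}
The errors are those of \cite{GM}:
\[
\Ete=\frac1d\E_{x,z}\|\hat f(y)-z\|^2,\qquad
\Etr=\frac1d\hat\E\|\hat f(y)-z\|^2 .
\]
The zero score has error $1$. The score error equals $(\Ete-\Ete^*)/h$, where
$\Ete^*$ is the test error of the exact score \cite{GM}. Since $\Ete^*$ does not
depend on $n$ or $p$, we state our results for $\Ete$.

\subsection{Test and Train Errors for the Optimal RFNN Score}
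Let $\cH=L^2(N(0,I_d))$, and let $\varrho_y\in\cH$ be the function
$w\mapsto\varrho(w\cdot y/\sqrt d)$. For $u\in\cH$ put
$f_u(y)=\ip{u,\varrho_y}$, and use the same notation coordinatewise for
$u\in\cH^d$. Define the trace-class operators
\[
\bB=\E[\E_z\varrho_y\otimes\E_z\varrho_y],\qquad
\bC=\E\Cov_z(\varrho_y),\qquad \bGa=\Cov(\varrho_y).
\]
For $q\in[0,1]$ and $\theta,\gamma>0$, put $\bS=\bC+\theta\bB+q\bGa$ and
$\bG=(\bS+\gamma)^{-1}$, and define
\begin{equation}\label{eq:J}
J(q,\theta,\gamma)=\min_{u\in\cH^d}\frac1d\Big\{\E\Var_z(f_u-z)
+\theta\,\E\|\E_zf_u\|^2+q\Var(f_u-z)+\gamma\|u\|^2\Big\}.
\end{equation}
Variances of vectors are summed over coordinates. At $q=0$, $\theta=1$ this is
the penalized population DSM problem at infinite width.

\begin{theorem}\label{thm:de}
For $q\in[0,1]$ and $\lambda>0$, the system
\begin{equation}\label{eq:sys}
\theta+\frac\theta n\tr(\bB\bG)=1,\qquad
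\frac\lambda{p\gamma}+\frac1p\tr(\bS\bG)=1
\end{equation}
has a unique positive solution. Let
$\cJ(q,\lambda)=J(q,\theta(q,\lambda),\gamma(q,\lambda))$. There are $c,C>0$,
depending only on $K,L,t,\lambda$, such that for $\eps\le c$,
\[
\E\big|\Ete-\partial_q\cJ(0,\lambda)\big|
+\E\big|\Etr-\cJ(0,\lambda)+\lambda\partial_\lambda\cJ(0,\lambda)\big|
\le C\eps^{1/4}.
\]
\end{theorem}

\paragraph{Proof Outline}
The Lipschitz constant of $y\mapsto\phi(y)$ diverges when $p\gg d$. A single
neuron, seen as an element of a function space, is instead very regular in its
weight vector. So is $\varrho_y$ as a function of $y$. We can therefore apply
one resolvent estimate twice. Averaging over the samples produces $\theta$, and
averaging over the neurons produces $\gamma$. See Appendix~\ref{app:de}.

\medskip
The ratio $p/n$ controls overfitting in every scaling.

\begin{proposition}\label{prop:ext}
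(a) If $p/n\to0$, then $\Ete-\Etr\to0$.
(b) Suppose that $p/n\to\infty$, $d\ll p\le d^{O(1)}$, $\mu_1\ne0$ and $\varrho$
is not linear. Then $\Etr\to0$ and $\Ete\to a^2/h$.
\end{proposition}

\subsection{Linear Manifolds and Subquadratic Widths}
Suppose that the spectral distribution of $\Cov(x)$ converges, and let
$c_1,c_2,\dots$ be i.i.d.\ with the limit law. Suppose that, for an integer
$k\ge1$,
\[
\frac{d^k}{k!\,p}\to\beta\in[0,\infty),\qquad\frac p{d^{k+1}}\to0,\qquad
\frac pn\to\psi\in[0,\infty).
\]
Put $\beta_1=\lim d/p$, $T_>=\sum_{m>k}\mu_m^2$, $B_>=\sum_{m>k}\mu_m^2a^{2m}$,
and
\[
T=\mu_k^2\prod_{i\le k}(a^2c_i+h),\qquad B=\mu_k^2\prod_{i\le k}a^2c_i,\qquad
S=(1+q)T-(1-\theta)B .
\]

\begin{theorem}\label{thm:lin}
Let $\mu_1\ne0$. Assume that $k=1$, or that $P_0$ is a centered Gaussian law,
such as a linear manifold. The system
\begin{equation}\label{eq:limsys}
\theta+\psi\theta\Big(\E\frac{\beta B}{S+\beta\omega}+\frac{B_>}\omega\Big)=1,
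\qquad
\E\frac{\beta S}{S+\beta\omega}+\frac{\lambda+(1+q)T_>-(1-\theta)B_>}\omega=1
\end{equation}
has a unique positive solution $(\theta,\omega)$; the expectations are read as
$0$ if $\beta=0$. At this solution, set
\begin{equation}\label{eq:Jinf}
\cJ_\infty(q,\lambda)=1+q-\E\frac{(1+q)^2h}
{(1+q)h+(\theta+q)a^2c_1+\beta_1\omega/\mu_1^2}.
\end{equation}
Then $\Ete\to\partial_q\cJ_\infty(0,\lambda)$ and
$\Etr\to\cJ_\infty(0,\lambda)-\lambda\partial_\lambda\cJ_\infty(0,\lambda)$.
\end{theorem}

The proof is in Appendix~\ref{app:lin}. For the HMM with $k=1$ and
$\beta,\psi>0$, these are the equations derived in the appendix of \cite{GM},
with $\theta=1/\chi$ and $\omega=\kappa_3(1+\zeta_3)$ in their notation. Their
constant $v^2$ must be read as $B_>$, as in that appendix; the statement of
their theorem prints $1-\mu_1^2$.

\subsection{Non-linear Manifolds at Every Degree}
\begin{definition}\label{def:rec}
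Let $z,N',N_1,N_2,\dots$ be independent scalar standard Gaussians. Set $v_0=1$.
Given $v_0\ge\dots\ge v_{k-1}$, put
\begin{equation}\label{eq:scalar}
g=\sum_{i<k}\sqrt{v_{i-1}-v_i}\,N_i+\sqrt{v_{k-1}}\,N',\qquad
y=a\sigma(g)+\sqrt h\,z,\qquad\zeta=\frac a{\sqrt h}\sigma'(g)z .
\end{equation}
Give $y$ weight $1$ and $N_i$ weight $i$, with weights adding in products. Let
$I_k$ be the squared $L^2$ norm of the projection of $\zeta$ on the polynomials
in $y,N_1,\dots,N_{k-1}$ of weight at most $k$. Let $v_k$ be the unique root in
$(0,v_{k-1}]$ of
\begin{equation}\label{eq:rec}
\psi_D(1-v)=\frac{vI_k}{1-(v_{k-1}-v)I_k}.
\end{equation}
Finally, using \eqref{eq:scalar} with $k+1$ in place of $k$, let
\[
\sE_k=\min\big\{\E(z-P)^2:\ P\text{ a polynomial in }y,N_1,\dots,N_k
\text{ of weight at most }k\big\}.
\]
\end{definition}
Each step involves only finite least squares problems and a quadratic equation.
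For instance, $\sE_2$ is the error of regressing $z$ on
$1,y,N_1,y^2,yN_1,N_1^2,N_2$.

\begin{theorem}\label{thm:stair}
Consider the HMM with any Lipschitz $\sigma$ normalized as above. Let $k\ge1$
and $\mu_1\cdots\mu_k\ne0$. If $d^k\ll p\ll d^{k+1}$ and $p/n\to0$, then for
every $\lambda>0$,
\[
\Ete\to\sE_k\qquad\text{and}\qquad\Etr\to\sE_k .
\]
\end{theorem}
The normalized ReLU satisfies the hypothesis for $k\le2$. A normalized ReLU with
a generic bias satisfies it for all $k$.

\paragraph{Proof Outline}
We first compute the best predictor of $z$ among polynomials of degree $k$ in
$y$. Remove the coordinate $y_j$, and split $\xi$ according to the degree at
which it can be predicted from the other coordinates. Along the $j$th row of $M$
these pieces become the Gaussians $N_i$. The key point is that a Hermite product
of the $N_i$ of weight above $m$ is nearly orthogonal to \emph{all} polynomials
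of degree $m$. This follows from bounds on cumulant tensors. Gaussian
integration by parts then gives \eqref{eq:rec}. Finally, we show that the RFNN
attains this polynomial error and cannot beat it. See Appendices~\ref{app:poly}
and~\ref{app:stair}.

\begin{corollary}\label{cor}
Consider the HMM.
\begin{enumerate}
\item[(a)] If $p=o(d^2)$, then $\Ete\ge\sE_1-o(1)$. Moreover
$\sE_1\ge a^2(1-\nu_1^2)/(1-a^2\nu_1^2)$.
\item[(b)] Suppose that $\mu_1\mu_2\E\sigma(g)^3\ne0$, $\liminf p/d^2>0$ and
$p/n\to0$. Then $\Ete\le\sE_1-c+o(1)$ for some $c>0$.
\item[(c)] For $v\in(0,1]$, write $g=\sqrt{1-v}\,N_1+\sqrt v\,N'$ and define
$y,\zeta$ as in \eqref{eq:scalar}. Then $v_k$ decreases to the largest solution
of
\begin{equation}\label{eq:amp}
\psi_D(1-v)=v\,\E\big[\E[\zeta\mid y,N_1]^2\big],
\end{equation}
and $\sE_k$ decreases to $\sE_\infty=\E\Var(z\mid y,N_1)$ at that solution.
\item[(d)] If $\sigma$ is bi-Lipschitz and $\psi_D<1$, then
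$\limsup_{t\to0}\sE_\infty\le\psi_D$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}
\paragraph{Overfitting}
Take $\beta=0$ in Theorem~\ref{thm:lin}, with $\varrho$ non-linear. At $q=0$ the
system reduces to $\omega=\lambda+T_>-(1-\theta)B_>$ and
$\theta=\omega/(\omega+\psi B_>)$. The optimal linear predictor in \eqref{eq:J}
corresponds to the score $-(hI+\theta a^2\Cov(x))^{-1}y$. Thus overfitting
shrinks the learned covariance by the factor $\theta$. Differentiation gives
\[
\Ete\to V+(1+T_>\Theta)U,\qquad\Etr\to V+(\theta-\lambda\Theta)U,
\]
where
\[
V=\E\frac{(\theta a^2c_1)^2}{(h+\theta a^2c_1)^2},\qquad
U=\E\frac{ha^2c_1}{(h+\theta a^2c_1)^2},\qquad
\Theta=\frac{\theta(1-\theta)}{\lambda+T_>-(1-\theta^2)B_>}.
\]
The midpoint $\theta=1/2$ occurs at
$p/n=(\lambda+T_>)/B_>-\frac12\ge e^{2t(k+1)}-\frac12$. So the crossover stays
at $p\asymp n$, with a constant that grows at least exponentially in $k$.

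\paragraph{Non-linear manifolds}
For Gaussian data with the covariance of the HMM, no predictor has limiting
error below $\sE_1$. Theorem~\ref{thm:lin} and Corollary~\ref{cor}(b) therefore
locate the breakdown of Gaussian equivalence at $p\asymp d^2$.

Equation \eqref{eq:amp} is the state evolution fixed point of generalized AMP
\cite{rangan,barbier}. Hence the RFNN, which is not given $M$, approaches the
error of an algorithm that knows $M$. As $t\to0$, the exact score of a linear
manifold has test error tending to $\psi_D$. For non-linear $\sigma$, the lower
bound in (a) tends to $1$ whatever the value of $\psi_D$. For bi-Lipschitz
$\sigma$, part (d) shows that this loss disappears at large polynomial width and
sample size.

\section{Conclusion and Future Work}
We extended the learning curves of \cite{GM} to polynomial scalings, and found
the staircase along which a random features score learns a non-linear manifold.
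Some cases remain open. Suppose the manifold is non-linear, $p\gtrsim d^2$, and
either $p\asymp n$ or $p\asymp d^k$. Then Theorem~\ref{thm:de} applies, but we
have not reduced it to scalar equations. We also do not treat $p\gtrsim nd$, or
$t$ and $\lambda$ vanishing with $d$.

\appendix
\section{Proof of Theorem~\ref{thm:de}}\label{app:de}
The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and the operator norm
for operators. We write $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_m$ for
the $L^m$ norm. Put $\ell=\log(3ndp)$.

We use three standard facts \cite{BGL,AW}. A Poincar\'e inequality passes to
product measures with the same constant. It passes to Lipschitz images. It
implies
\begin{equation}\label{eq:Lm}
\|F-\E F\|_m\le Cm\sqrt K\,\|\nabla F\|_m\qquad(m\ge2).
\end{equation}
In particular $r=\|y\|/\sqrt d$ satisfies $\|r-1\|_m\le C_m/\sqrt d$.

\subsection{The Deterministic System}
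The map $y\mapsto\varrho_y$ is $L/\sqrt d$-Lipschitz. Hence
$\|\Cov_z\varrho_y\|\le L^2/d$ and $\tr\Cov_z\varrho_y\le L^2$ for every $x$,
and $\bB,\bC,\bGa$ have bounded traces. The function $\bar\varrho=\E\varrho_y$
is $C/\sqrt d$-Lipschitz in $w$, and its mean is at most $L\E|r-1|$ in absolute
value. So $\|\bar\varrho\|^2\le C/d$, and the Poincar\'e inequality gives
$\|\bB\|\le C/d$.

For a scalar function $F(y)$ we have $\nabla_x\E_zF=(a/\sqrt h)\E_z[zF]$.
Bessel's inequality and the Poincar\'e inequality give
\begin{equation}\label{eq:rev}
\|\E_z[zF]\|^2\le\Var_zF,\qquad\Var F\le K'\,\E\Var_zF,\qquad K'=1+Ka^2/h .
\end{equation}
With $b_j=\E[z_j\varrho_y]$, it follows that
\begin{equation}\label{eq:ord}
\sum_jb_j\otimes b_j\preceq\bC\preceq\bGa\preceq K'\bC,\qquad
\bB\preceq K'\bC+\bar\varrho\otimes\bar\varrho .
\end{equation}
The minimizer in \eqref{eq:J} is $u_j=(1+q)\bG b_j$. Since also
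$\theta\bar\varrho\otimes\bar\varrho\preceq\bG^{-1}$, we get
\begin{equation}\label{eq:Jform}
J=1+q-\frac{(1+q)^2}d\sum_j\ip{b_j,\bG b_j},\qquad
\sum_j\ip{b_j,\bG\bar\varrho}^2\le\ip{\bar\varrho,\bG\bar\varrho}\le\frac1\theta .
\end{equation}
Together with \eqref{eq:ord}, this yields
\begin{equation}\label{eq:Jtheta}
0\le\partial_\theta J\le C\big(1+1/(\theta d)\big).
\end{equation}

\begin{lemma}\label{lem:fix}
The system \eqref{eq:sys} has a unique positive solution. It satisfies
$\lambda\le p\gamma\le C$ and $(1+Cp/n)^{-1}\le\theta\le1$, and both coordinates
are non-decreasing in $q$. The first and second derivatives of $\log\theta$,
$\log\gamma$ and $\cJ$ are bounded by $C$ on $[0,1]\times[\lambda,2\lambda]$.
\end{lemma}
\begin{proof}
The bounds on $\gamma$ and $\theta$ follow from $\bG\preceq1/\gamma$. Call the
two left sides $F_1,F_2$, and put $\partial_1=\theta\partial_\theta$,
$\partial_2=\gamma\partial_\gamma$.

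Write $F_1=\theta+n^{-1}\tr(\bB H)$, where $H=(Y+\bB)^{-1}$ and
$Y=(\bC+q\bGa+\gamma)/\theta$. Then
\[
\partial_1F_1=\theta+n^{-1}\tr(\bB HYH),\qquad
\alpha:=-\partial_2F_1/\partial_1F_1\in[0,1].
\]
By \eqref{eq:ord}, each first or second derivative of $Y$ under
$\partial_1,\partial_2,\partial_q$ has the form $Y^{1/2}ZY^{1/2}$ with
$\|Z\|\le K'$. Also $\|Y^{1/2}HY^{1/2}\|\le1$. So the first and second
derivatives of $\tr(\bB H)$ are bounded by $C\tr(\bB HYH)$, and those of $F_1$
by $C\partial_1F_1$.

Write $F_2=\lambda/(p\gamma)+p^{-1}\tr X(I+X)^{-1}$ with $X=\bS/\gamma$. Then
$\partial_1F_2\ge0$ and $-\partial_2F_2\ge\partial_1F_2+\lambda/(p\gamma)$.
Hence
\begin{equation}\label{eq:det}
\partial_2F_2+\alpha\,\partial_1F_2\le-\lambda/(p\gamma).
\end{equation}
For each $\gamma$ the equation $F_1=1$ has one root $\theta$. By \eqref{eq:det},
$F_2$ decreases strictly along these roots, from $\infty$ to $0$. This proves
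existence and uniqueness.

At the solution, the derivatives of $X$ have trace norm at most $Cp$. So the
first and second derivatives of $F_2$ are bounded. Divide the first row of the
Jacobian by $\partial_1F_1$. The resulting matrix has bounded entries, and
determinant at most $-c$ by \eqref{eq:det}. Implicit differentiation now bounds
two derivatives of $\log\theta$ and $\log\gamma$. It also gives the
monotonicity, because $\partial_qF_1\le0\le\partial_qF_2$. Finally,
\eqref{eq:ord} and \eqref{eq:Jform} bound two derivatives of $J$ under
$\partial_1,\partial_2,\partial_q$.
\end{proof}

\subsection{Two Concentration Estimates}
Let $Y_1,\dots,Y_n$ be i.i.d.\ positive operators of norm at most $\rho$, with
mean $Y$ and average $\hat Y$. For $\gamma>0$ and $0<\delta<1$,
\begin{equation}\label{eq:bern}
\pm(\hat Y-Y)\preceq\delta(Y+\gamma)\quad\text{with probability at least}\quad
1-C(1+\tr Y/\gamma)e^{-cn\gamma\delta^2/\rho}.
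\end{equation}
This is the Bernstein inequality with intrinsic dimension
\cite[Chapter 7]{tropp15}, \cite{minsker}. It is applied to
$(Y+\gamma)^{-1/2}(Y_i-Y)(Y+\gamma)^{-1/2}/n$. These summands have norm at most
$\rho/(n\gamma)$ and total variance at most
$\frac\rho{n\gamma}Y(Y+\gamma)^{-1}$.

\begin{lemma}\label{lem:res}
Let $X_1,\dots,X_N$ be i.i.d.\ in a separable Hilbert space. Suppose each is a
$\sqrt\eta$-Lipschitz image of a vector with Poincar\'e constant $1$. Let
$\Sigma=\E X_1\otimes X_1$, and assume $\|\Sigma\|\le\eta\le\log^{-2}(eN)$. Put
$\tau=\min(1,\eta+\tr\Sigma)$ and
\[
R=\Big(I+\sum_iX_i\otimes X_i\Big)^{-1},\qquad
R_\vartheta=(I+N\vartheta\Sigma)^{-1},\qquad
G(\vartheta)=\frac1N\tr(I-R_\vartheta).
\]
There is a deterministic $\vartheta\in[(1+\tr\Sigma)^{-1},1]$ such that, for
every fixed unit vector $v$ and fixed $0\preceq H\preceq I$,
\begin{gather*}
|\vartheta+G(\vartheta)-1|\le C\sqrt\eta\,\tau,\qquad
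\E|\ip{v,(R-R_\vartheta)v}|\le C\sqrt\eta\log(eN),\\
\E|\tr H(R-R_\vartheta)|\le C\sqrt\eta\,(1+N\tau).
\end{gather*}
\end{lemma}
\begin{proof}
For a fixed operator $H\succeq0$, the squared gradient of $\tr H(I-R)$ in
$(X_i)_i$ is
\[
4\sum_i\|RHRX_i\|^2=4\tr[RHR(I-R)HR].
\]
Hence $\ip{v,Rv}$, $(\tr\Sigma R)^{1/2}$ and, for $H\preceq I$,
$(\tr H(I-R))^{1/2}$ are $1$-Lipschitz. By \eqref{eq:Lm} they fluctuate by
$O(m\sqrt\eta)$ in $L^m$.

Let $X=X_1$, and let $R'$ be the resolvent without $X$. Put $Q=\ip{X,R'X}$,
$\bar Q=\E Q\le\tr\Sigma$ and $\vartheta=1/(1+\bar Q)$. Given $R'$, the function
$\sqrt Q$ is $1$-Lipschitz in $X$, with second moment $\tr\Sigma R'$. Therefore
\begin{equation}\label{eq:Q}
\big\|\sqrt Q-\sqrt{\bar Q}\big\|_m\le Cm\sqrt\eta,\qquad
\|Q-\bar Q\|_8^2\le C\eta(\bar Q+\eta)\le C\eta/\vartheta .
\end{equation}
We have $R'X=(1+Q)RX$, so $\E\tr(I-R)/N=\E[Q/(1+Q)]\le\tau$. Moreover
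\begin{equation}\label{eq:jensen}
1-\vartheta-\E\frac Q{1+Q}=\vartheta^2\,\E\frac{(Q-\bar Q)^2}{1+Q}
\in[0,C\eta\tau].
\end{equation}
The resolvent identity and $\E[R']\Sigma=\E[(1+Q)RX\otimes X]$ give
\begin{equation}\label{eq:loo}
\E R-R_\vartheta=\E[R-R'](I-R_\vartheta)
+N\vartheta\,\E\big[(Q-\bar Q)\,RX\otimes R_\vartheta X\big].
\end{equation}
Here $R'-R=R'X\otimes R'X/(1+Q)$ and $\|I-R_\vartheta\|\le\min(1,N\eta)$. So the
first term has operator norm at most $\eta$ and trace norm at most $N\eta\tau$.

Next, $N\E\ip{v,RX}^2=\E\ip{v,R(I-R)v}\le1$. By Cauchy--Schwarz, the squared
quadratic form of the second term at $v$ is at most
\[
N\vartheta^2\,\E\big[(Q-\bar Q)^2\ip{X,R_\vartheta v}^2\big].
\]
By \eqref{eq:Q}, $(Q-\bar Q)^2\le C\eta\log^2(eN)/\vartheta$ outside an event of
probability $N^{-2}$. That event contributes at most $C\eta^2$, by H\"older's
inequality. Its complement contributes at most $C\eta\log^2(eN)$, because
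$N\vartheta\,\E\ip{X,R_\vartheta v}^2\le1$. With the fluctuation bound, this
proves the second claim.

We have $\E\|RX\|^2\le\tau$, and \eqref{eq:Lm} gives
$\vartheta\|R_\vartheta X\|_4^2\le C(G(\vartheta)+\eta)$. So \eqref{eq:Q} and
\eqref{eq:loo} yield
\[
N^{-1}\|\E R-R_\vartheta\|_*\le\eta\tau+C\sqrt{\eta\tau\,(G(\vartheta)+\eta)} .
\]
The left side is at least $G(\vartheta)-\tau$. Hence $G(\vartheta)\le C\tau$,
and the right side is at most $C\sqrt\eta\,\tau$. With \eqref{eq:jensen}, this
proves the first claim. The third follows because $\tr H(I-R)$ has mean at most
$N\tau$, and so fluctuates by $O(\sqrt{\eta N\tau})$ in $L^1$.
\end{proof}

\subsection{Derivation of the Errors}
Define
\[
\Phi(q,\lambda)=\min_{A\in\R^{d\times p}}\frac1d\Big\{\hat\E\|A\phi-z\|^2
+q\Var(A\phi-z)+\lambda\|A\|_F^2\Big\}\in[0,2].
\]
At $q=0$ the optimal predictor is $\hat f$. By the envelope theorem,
\begin{equation}\label{eq:env}
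\Etr=(\Phi-\lambda\partial_\lambda\Phi)(0,\lambda),\qquad
\Ete=\partial_q\Phi(0,\lambda)+\|\E_{x,z}\hat f\|^2/d .
\end{equation}
Fix $q$, and let $(\theta,\gamma)$ solve \eqref{eq:sys}. Hats denote averages
over the training samples. Put $\hat\bS=\hat\bC+\hat\bB+q\bGa$ and
$\Psi(Y)=\gamma\tr Y(Y+\gamma)^{-1}$. Replacing $A\phi$ by $f_u$ and the penalty
by $\gamma\|u\|^2$ turns $\Phi$ into
\[
\hat J=1+q-\frac1d\sum_j\big\|(\hat\bS+\gamma)^{-1/2}(\hat b_j+qb_j)\big\|^2
\in[0,2].
\]

\paragraph{I. Average over the samples.}
We show that
\begin{equation}\label{eq:step1}
\E|\hat J-\cJ|+\E|\Psi(\hat\bS)-\Psi(\bS)|\le C\sqrt\eps .
\end{equation}
Let $\bS'=\bC+\hat\bB+q\bGa$ and $\bA=\bC+q\bGa+\gamma$. By \eqref{eq:bern},
$\pm(\hat\bC-\bC)\preceq\sqrt\eps(\bC+\gamma)$ outside an event of probability
$C(ndp)^{-10}$. That event is negligible, since all quantities compared are
bounded in $L^2$. Bessel's inequality gives
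$\E\sum_j\|\hat b_j-b_j\|^2/(d\gamma)\le Cp/(nd)$. So, up to $O(\sqrt\eps)$ in
$L^1$, the value $\hat J$ is given by \eqref{eq:Jform} with
$(\bA+\hat\bB)^{-1}$ in place of $\bG$.

For the trace, let $Y_s=\bS'+s(\hat\bC-\bC)$ and
$P_s=I-\gamma^2(Y_s+\gamma)^{-2}$. Then $0\preceq P_s\preceq I$,
$\gamma\tr P_s\le2\tr Y_s$, and
\[
\Psi(\hat\bS)-\Psi(\bS')=\tr(\hat\bC-\bC)-\int_0^1\tr[(\hat\bC-\bC)P_s]\,ds .
\]
The first term is $O(n^{-1/2})$ in $L^2$. The integrand is at most
$\sqrt\eps(\tr\bC+2\tr Y_s)$ in absolute value.

Now apply Lemma~\ref{lem:res} to
$X_i=\bA^{-1/2}\E_z\varrho_{ax_i+\sqrt hz}/\sqrt n$, with $N=n$ and
$\eta=Cp/(nd)$. Here $n\tau\le Cp$. The first equation of \eqref{eq:sys} reads
$\theta+G(\theta)=1$. Since $G$ is increasing,
\[
|\vartheta-\theta|+n^{-1}\|R_\vartheta-R_\theta\|_*
=|\vartheta+G(\vartheta)-1|\le C\sqrt\eta\,\tau .
\]
We have $\Psi(\bS')-\Psi(\bS)=\gamma\tr H(R_\theta-R)$ with $H=\gamma\bA^{-1}$.
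This is $O(\sqrt\eta)$ in $L^1$. The quadratic form bound, applied to the
vectors $\bA^{-1/2}b_j$ of norm at most $1$, gives
$\E|\hat J-J(q,\vartheta,\gamma)|\le C\sqrt\eps$. Both $\vartheta$ and $\theta$
are at least $(1+Cp/n)^{-1}\ge c/d$. So \eqref{eq:Jtheta} completes the proof of
\eqref{eq:step1}.

\paragraph{II. Average over the neurons.}
Condition on the samples. Work in the Hilbert space of functions $F(x,z)$ with
squared norm $\hat\E F^2+q\Var F$. Let
$X_i=\varrho(w_i\cdot y/\sqrt d)/\sqrt\lambda$, where $w_i$ is the $i$th row of
$W$. The Lipschitz and norm hypotheses of Lemma~\ref{lem:res} hold with $N=p$
and
\[
\eta=C\big((1+\|\hat\E xx^T\|)/d+\hat\E(r-1)^2\big).
\]
The matrix Rosenthal inequality \cite{tropp16} states that
\[
\E\|\hat\E xx^T\|\le C\Big(\|\E xx^T\|+\frac{\log(2d)}n\E\max_i\|x_i\|^2\Big).
\]
Since $\E\max_i\|x_i\|^2\le C(d+\ell^2)$, we get $\E\eta\le C(1/d+\ell/n)$. So
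the condition $\eta\le\log^{-2}(ep)$ fails with probability at most $C\eps$.

Put $\vartheta_0=\lambda/(p\gamma)\ge c$. The operators $\lambda\Sigma$ and
$\hat\bS$ are the two products of the map $u\mapsto f_u$ with its adjoint. The
ridge regression formula therefore gives
\[
\Phi=\frac1d\sum_j\ip{z_j,Rz_j},\qquad
\hat J=\frac1d\sum_j\ip{z_j,R_{\vartheta_0}z_j},\qquad
G(\vartheta_0)=\frac{\Psi(\hat\bS)}{p\gamma}.
\]
By \eqref{eq:step1} and \eqref{eq:sys},
$\E|\vartheta_0+G(\vartheta_0)-1|\le C\sqrt\eps$. Monotonicity of $G$ gives
\[
\vartheta_0\|R_\vartheta-R_{\vartheta_0}\|\le|\vartheta-\vartheta_0|
\le C\sqrt\eta+|\vartheta_0+G(\vartheta_0)-1|.
\]
Hence $\E|\Phi-\cJ|\le C\sqrt\eps$ at each point of
$[0,1]\times[\lambda,2\lambda]$.

\paragraph{III. Derivatives.}
Let $U=\hat\E\phi\phi^T$, $\hat V=\hat\E\phi z^T$, $V=\E_{x,z}\phi z^T$ and
$\Gamma=\Cov(\phi)$. Then
\[
\Phi=1+q-\frac1d\tr\big[(\hat V+qV)^T(U+q\Gamma+\lambda)^{-1}(\hat V+qV)\big].
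\]
On the event $\|W\|\le2(\sqrt p+\sqrt d)$, the matrices $\Cov_z\phi$ have norm
at most $C(p+d)/d$. Apply \eqref{eq:bern} to them, with ridge $\lambda$ and
$\delta=1/2$, and use \eqref{eq:rev}. We find
\[
\hat V\hat V^T\preceq U,\qquad VV^T\preceq\Gamma\preceq2K'(U+\lambda)
\]
outside an event of probability $e^{-(p+d)/2}+C(ndp)^{-10}$. These inequalities
bound the second derivatives of $\Phi$ by $C$. Now take difference quotients of
$\Phi-\cJ$ with step of order $\eps^{1/4}$, and use Lemma~\ref{lem:fix}. On the
good event, the first derivatives of $\Phi$ and $\cJ$ differ by $O(\eps^{1/4})$
in $L^1$. The bad event contributes $O(1/d)$, because $\Etr\le1$ and
\begin{equation}\label{eq:crude}
\Ete\le2+2\E_{x,z}\|\phi\|^2/\lambda,
\end{equation}
which is $O(p)$ in $L^2$. Finally, with $\bar\phi=\E_{x,z}\phi$,
\[
\|\E_{x,z}\hat f\|^2\le\bar\phi^T(U+\lambda)^{-1}\bar\phi
\le2+2\|\hat\E\phi-\bar\phi\|^2/\lambda .
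\]
This has expectation at most $C(1+p/n)$. The theorem follows from
\eqref{eq:env}.\qed

\section{Polynomials of the Noised Data}\label{app:poly}
From now on degrees are fixed, and constants may depend on them and on
$\varrho,\sigma,\psi_D$. Let $\cP_k$ be the space of polynomials in $y$ of
degree at most $k$, and let $\Pi_k$ be the $L^2$ projection on it.

\subsection{Cumulant Tensors}
Let $X$ be a vector of dimension $O(d)$ with bounded Poincar\'e constant. Its
Appell tensors $H_i(X)$ are defined by
\[
e^{\ip{s,X}}/\E e^{\ip{s,X}}=\sum_i\ip{H_i(X),s^{\otimes i}}/i! .
\]
They are centered for $i\ge1$. Write $\sD_iF=\E\nabla^iF(X)$, and let
$\kappa(Z,X^{\times i})$ be the joint cumulant of $Z$ and $i$ copies of $X$. For
polynomials $F$, the generating function gives
\begin{equation}\label{eq:appell}
F=\sum_i\ip{\sD_iF,H_i}/i!,\qquad\E[ZH_i]=\kappa(Z,X^{\times i}).
\end{equation}
We use the diagram formula \cite{GS}. A joint cumulant of two or more Appell
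tensors is a sum, over partitions of all their indices, of products of cumulants
of $X$, one per block. The sum runs over the partitions that connect all the
tensors and have no block inside a single tensor.

Call a tensor of order at least $2$ \emph{local} if every split of its indices
into two non-empty groups gives a matrix of operator norm $O(1)$. Its squared
Euclidean norm is then $O(d)$. A \emph{local field} is a finite sum
$\sum_{i\ge1}A_iH_i(X)$, where each $A_i$ is local, with one output index and
$i$ indices contracted with $H_i$. Part (a) below is the iterated Poincar\'e
argument of \cite{AW}. The contraction argument in (b) is in the spirit of
\cite{MS}.

\begin{lemma}\label{lem:cum}
\begin{enumerate}
\item[(a)] For polynomials, $\|F\|_m\le C_m\sum_i\|\sD_iF\|$. If $X=y$, then
also $\|\sD_iF\|\le C\|F\|_2$. Hence the $L^m$ norms, $m\ge2$, are uniformly
equivalent on $\cP_k$, and
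$\|\Pi_kZ\|_2\asymp\sum_{i\le k}\|\kappa(Z,y^{\times i})\|$.
\item[(b)] The joint cumulant tensor of two or more local fields is local.
\item[(c)] Let $y$ be a subvector of $X$, and let $v$ be a local field. For each
$\delta>0$ there is a local field $\tilde v$ in $y$, of degree at most $k$, with
$\E\|\Pi_kv-\tilde v\|^2\le\delta d$. Its locality constants depend on $\delta$
but not on $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:Lm} to $\|\nabla^iF\|$, and the Poincar\'e inequality to the
entries of $\nabla^iF$. This gives
$\|\nabla^iF\|_m\le\|\sD_iF\|+C_m\|\nabla^{i+1}F\|_m$, which we iterate. If
$X=y$, then $\sD_iF=h^{-i/2}\E[FH_i(z)]$, and Bessel's inequality applies. This
formula extends $\sD_i$, with the same bound, to all $F(y)$ in $L^2$. The last
claim follows from \eqref{eq:appell} by duality.

(b) By (a), the matrices $\E H_i\otimes H_j$ are bounded. Let $i,j\ge1$. In the
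diagram formula for this matrix, one term is the cumulant tensor of $X$ of order
$i+j$, split as $i$ against $j$. The other terms are tensor products of split
cumulant tensors of lower order. By induction, all cumulant tensors of $X$ of
order at least $2$ are local.

Next, contract two local tensors along at least one index, so that each keeps a
free index. The result is local. Indeed, split its indices into inputs and
outputs. The two tensors can be ordered so that the first has an input and the
second has an output. The resulting matrix is then a product of two bounded
matrices, each tensored with an identity.

A diagram for local fields can be assembled by such contractions. Start from one
coefficient tensor. After adding a coefficient tensor, add all the new cumulant
tensors that touch it. Each of these also touches a coefficient tensor not yet
added, so it keeps a free index. Then add any adjacent coefficient tensor; it
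keeps its output index. By connectedness this exhausts the diagram.

(c) Let $\mathbb G=(\E H_i(y)\otimes H_j(y))_{1\le i,j\le k}$, acting on
symmetric tensors. By (a), its spectrum lies in a fixed interval $[c,C]$. The
coefficients of $\Pi_kv$ are obtained by applying $\mathbb G^{-1}$ to the local
tensors $\kappa(v,y^{\times i})$. By the diagram formula and the contraction
rule, $\mathbb G$ preserves locality. It remains to approximate $1/s$ uniformly
on $[c,C]$ by a polynomial.
\end{proof}

\subsection{Functions Represented by the Features}
Identify the $m$th Wiener chaos of $\cH$ with the symmetric tensors of order
$m$. Let $\hat y=y/\|y\|$, and let $\mu_m(r)$ be the Hermite coefficients of
$\varrho(r\,\cdot)$. Then
\begin{equation}\label{eq:chaos}
f_u(y)=\sum_{m\ge0}\mu_m(r)\ip{u_m,\hat y^{\otimes m}},\qquad
\sum_m(\mu_m(r)-\mu_m)^2\le L^2(r-1)^2 .
\end{equation}
Each negative moment of $r$ is bounded for large $d$, by Anderson's inequality
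in $z$. For an independent copy $y'$, \eqref{eq:Lm} then gives
$\|\ip{\hat y,\hat y'}\|_m\le C_m/\sqrt d$.

\begin{lemma}\label{lem:feat}
\begin{enumerate}
\item[(a)] Let $P$ be homogeneous of degree $m\ge1$ with $\mu_m\ne0$, or a
constant with $\mu_2\ne0$. There is $u$ with
$\|u\|^2\le Cd^{\max(m,1)}\|P\|_2^2$ and $\|f_u-P\|_2\le C\|P\|_2/\sqrt d$.
\item[(b)] Every $f_u$ is within $Cd^{-(k+1)/2}\|u\|$ of $\cP_{4k+1}$ in $L^2$.
\item[(c)] For $i\ge1$, the traceless part of $\sD_if_u$ has norm at most
$Cd^{-i/2}\|u\|$.
\item[(d)] The function $f_u-\mu_1\ip{u_1,y}/\sqrt d$ is within $C\|u\|/d$ of
${\rm span}\{1,\mu_0(r)\}$ in $L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $P=\ip{A,y^{\otimes m}}$ with $A$ symmetric, take $u=d^{m/2}A/\mu_m$.
Then $f_u=P\mu_m(r)/(\mu_mr^m)$, and Lemma~\ref{lem:cum}(a) gives both bounds.
For $P=1$ take $u=I_d/\mu_2$, so that $f_u=\mu_2(r)/\mu_2$.

(b) The squared operator norm of a feature map $u\mapsto f_u$ is at most the
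$L^2$ norm of its kernel. The terms $m\ge2k+2$ have a kernel bounded by
$\|\varrho_y\|\|\varrho_{y'}\||\ip{\hat y,\hat y'}|^{2k+2}$, whose norm is
$O(d^{-k-1})$. For the other terms, $\mu_m(r)/r^m$ is smooth on $r>0$ and
bounded by a power of $r+1/r$. Replace it by its Taylor polynomial of order $k$
in $r^2-1$. The error is at most $C|r^2-1|^{k+1}(r+1/r)^C\|u\|$ pointwise.

(c) We have $\E[\varrho_y(w)H_i(z)]=e(w)(w/\|w\|)^{\otimes i}$, where
$|e(w)|\le C\|w\|/\sqrt d$. For a traceless symmetric tensor $A$, the $L^2$ norm
of $\ip{A,w^{\otimes i}}$ is $\sqrt{i!}\,\|A\|$. The length and the direction of
$w$ are independent, so Cauchy--Schwarz gives the claim.

(d) The terms $m\ge4$ were bounded in (b). For $1\le m\le3$, replace $\mu_m(r)$
by $\mu_mr^m$; the difference is $O(d^{-1/2})$ in every moment. The resulting
error is $O(\|u\|/d)$. This follows from H\"older's inequality for $m=1$, and
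from the kernel bound for $m=2,3$. Finally, the Poincar\'e inequality gives
$\Var\ip{u_2,y^{\otimes2}}\le C\|u_2\|^2$ and
\[
\Var\ip{u_3,y^{\otimes3}}\le C\|u_3\|^2(\E\ip{y,y'}^4)^{1/2}\le Cd\|u_3\|^2 .
\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:lin} and Proposition~\ref{prop:ext}}
\label{app:lin}
\paragraph{I. The traces.}
For $X\in\{x,y\}$, the difference $H_m(X)-X^{\otimes m}$ is a sum of tensor
products of copies of $X$ with at least one cumulant. A cumulant of order $i$
has squared norm $O(d^{i-1})$. So $\E\|H_m(X)-X^{\otimes m}\|^2=O(d^{m-1})$. By
\eqref{eq:chaos}, we can therefore approximate $\varrho_y$ in $L^2$ by
$\bigoplus_{m\le m_0}\mu_md^{-m/2}H_m(y)$. The error vanishes as $d\to\infty$
and then $m_0\to\infty$.

Note that $\E_zH_m(y)=a^mH_m(x)$. For $m<m'$, the block
$d^{-(m+m')/2}\E H_m\otimes H_{m'}$ has rank at most $d^m$, hence trace norm
$o(1)$. So, in trace norm, $\bGa$ and $\bB+\bC$ are approximated by
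$\bigoplus\mathbf T_m$, and $\bB$ by $\bigoplus\bB_m$, where
\[
\bB_m=\frac{\mu_m^2a^{2m}}{d^m}\E H_m(x)\otimes H_m(x)\ \preceq\
\mathbf T_m=\frac{\mu_m^2}{d^m}\E H_m(y)\otimes H_m(y).
\]
The quantities $\gamma\tr(\bS\bG)$ and $\theta\gamma\tr(\bB\bG)$ are Lipschitz
in the positive operators $\bB,\bC,\bGa$ for the trace norm. This follows by
differentiating and using $\theta\gamma\|\bG\bB\bG\|\le1$. So we may compute
them block by block.

Blocks $m<k$ have rank $o(p)$ and do not contribute. Blocks $m>k$ have norm
$O(d^{-m})=o(\gamma)$, so $\gamma\bG$ may be replaced by the identity there.
Their traces satisfy $\tr\mathbf T_m\to\mu_m^2$ and $\tr\bB_m\to\mu_m^2a^{2m}$.
If $k=1$ or the data is Gaussian, then
$\E H_k(X)\otimes H_k(X)=k!\Cov(X)^{\otimes k}$ on symmetric tensors. This block
has dimension $\beta p+o(p)$. The joint spectrum of
$(d^k/k!)(\mathbf T_k,\bB_k)$ converges to the law of $(T,B)$.

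By Lemma~\ref{lem:fix}, $(\theta,p\gamma)$ stays in a compact subset of the open
quadrant. By the above, each limit point solves \eqref{eq:limsys}. That system
has a unique solution, by the argument leading to \eqref{eq:det}. Indeed, its
first left side is non-increasing in $\omega$, and increases strictly when
$(\theta,\omega)$ is scaled up. Its second left side is non-decreasing in
$\theta$, and decreases strictly under this scaling.

\paragraph{II. The value of $J$.}
For a linear predictor $Ay$, the three loss terms in \eqref{eq:J} add up to
\[
(1+q)\|\sqrt hA-I\|_F^2+a^2\tr A\big(\theta\E xx^T+q\Cov(x)\big)A^T .
\]
Add the penalty $\gamma d\|A\|_F^2/\mu_1^2$, divide by $d$, and minimize. The
value converges to \eqref{eq:Jinf}, since the rank-one term $\E x\,\E x^T$ is
negligible. The construction in Lemma~\ref{lem:feat}(a) attains this value up to
$o(1)$.

For the lower bound, first let $k=1$. The minimizer satisfies $\|u\|^2/d\le Cp$.
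By Lemma~\ref{lem:feat}(d), we may replace each coordinate of $f_u$ by its
linear part plus an element of a fixed two-dimensional space. The cost is
$O(\sqrt p/d)$. The targets $z_j$ are orthogonal for the quadratic form in
\eqref{eq:J}. So two extra regressors lower the normalized value by at most
$4/d$.

Now let $k\ge2$ with Gaussian data. The operators $\E_z$ and $\E$ preserve the
Wiener chaoses of $(x,z)$, and $z$ lies in the first one. So projecting $f_u$ on
the linear functions of $y$ does not increase the loss terms. Since $\beta_1=0$,
this is the required lower bound.

Thus $\cJ\to\cJ_\infty$ pointwise. The second derivatives are uniformly bounded,
so the first derivatives converge. Theorem~\ref{thm:de} completes the proof of
Theorem~\ref{thm:lin}.\qed

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
We work at $q=0$ with the notation of Lemma~\ref{lem:fix}.

(a) Here $\theta\to1$, so $\|\bGa-\bS\|_*\to0$. Let a prime denote
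$\partial_q+\lambda\partial_\lambda$ along the solution. Since
$\tr(\bB HYH)\le n(1-\theta)$, we have $(\log\theta)'\to0$. Also
\[
(\partial_q+\lambda\partial_\lambda+\partial_2)F_2
=(p\gamma)^{-1}\tr[(\bGa-\bS)(I+X)^{-2}]\to0,
\]
so $(\log\gamma)'\to1$. Up to $o(1)$, the gap $\cJ'-\cJ$ therefore equals
\[
\partial_qJ+\partial_2J-J=\big((1-\theta)\E\|\E_zf_u\|^2-\|\E f_u\|^2\big)/d .
\]
This tends to $0$ by \eqref{eq:Jform} and $J\le1$.

(b) A Lipschitz non-linear function is not a polynomial. Choose $m$ with
$\mu_m\ne0$ and $d^m\gg p$. By Step I,
\[
\theta\mu_m^2a^{2m}-o(1)\le\theta\gamma\tr(\bB\bG)=n\gamma(1-\theta)\to0 .
\]
So $\theta\to0$. Approximating $y/\sqrt h$ by Lemma~\ref{lem:feat}(a) gives
$J\to0$. Since $0\le\partial_1J,\partial_2J\le J$, we get $\Etr\to0$ and
$\Ete=\Var(f_u-z)/d+o(1)$. By \eqref{eq:rev},
$\Var(f_u-y/\sqrt h)/d\le K'J\to0$. Finally $\Var(y/\sqrt h-z)/d\to a^2/h$.
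\end{proof}

\section{Proof of Theorem~\ref{thm:stair}}\label{app:stair}
Let $M_j$ be the rows of $M$. Let $\cG$ be the event that $\|M\|\le C\sqrt D$
and $\sum_j(\|M_j\|/\sqrt D-1)^2\le C$. It has probability at least
$1-e^{-cd}$, and it implies Assumption~\ref{as:data}
(Appendix~\ref{app:other}). On $\cG$, Lemma~\ref{lem:cum} applies to
$X=(\xi,z,y)$ with uniform constants. Unless indicated, expectations and
projections are conditional on $M$.

\subsection{The Scalar Model}
Let $\tau_1,\dots,\tau_{k+1}\ge0$ have sum $1$, and put
$v_i=\sum_{l>i}\tau_l$. Let $\Delta_i=\sqrt{\tau_i}N_i$ and
$g=\sum_i\Delta_i$, and define $y,\zeta$ as in \eqref{eq:scalar}. Let $\cV$ be
the polynomials in $y,N_1,\dots,N_k$ of weight at most $k$, and let $\cV'$ be
those that do not involve $N_k$. Thus $\cV=\cV'+\R N_k$.

Write $\bar F$ for the projection of $F(g,z)$ on $\cV$. The Gram matrix of the
monomials is positive definite and continuous in $\tau$. So $\bar F$ is
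continuous in $\tau$. It does not involve $N_i$ when $\tau_i=0$, so we may
regard it as a polynomial in $y,\Delta_1,\dots,\Delta_k$.

Let $\zeta'$ be the projection of $\zeta$ on $\cV'$, so that
$I_k=\E\zeta'^2$. Gaussian integration by parts gives
\[
\E[\Delta_kP]=\tau_k\E[\zeta P]\quad(P\in\cV'),\qquad
\E[\Delta_{k+1}P]=v_k\E[\zeta P]\quad(P\in\cV).
\]
Thus $\Delta_k+\Delta_{k+1}$ has projection $v_{k-1}\zeta'$ on $\cV'$. It does
not belong to $\cV'$ unless it vanishes, so $v_{k-1}I_k<1$. Also
$\E[\zeta\Delta_i]=0$. Testing against $\cV'$ and $N_k$ gives
\begin{equation}\label{eq:proj}
\bar\zeta=\frac{\zeta'-I_k\Delta_k}{1-\tau_kI_k},\qquad
\bar g=\sum_{i\le k}\Delta_i+v_k\bar\zeta,\qquad
\E[g\bar\zeta]=v_k\E\bar\zeta^2=\frac{v_kI_k}{1-\tau_kI_k}.
\end{equation}
The left side of \eqref{eq:rec} minus its right side is strictly decreasing in
$v$ and positive at $0$. At $v=v_{k-1}$ it is non-positive. This is clear for
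$k=1$. For $k>1$ it follows from the previous step, because $\cV'$ contains the
space $\cV$ of that step. So Definition~\ref{def:rec} is well posed.

\subsection{The Cavity Lemma}
Return to dimension $d$. Put $g=M\xi/\sqrt D$ and
$\zeta_j=a\sigma'(g_j)z_j/\sqrt h$. Fix $j$, and let $M^-,y^-$ be $M,y$ with row
$j$ removed. Let $\Pi_i^-$ project on the polynomials in $y^-$ of degree at most
$i$. Define
\[
\xi^{[i]}=(\Pi_i^--\Pi_{i-1}^-)\xi\quad(1\le i\le k),\qquad
\xi^{[k+1]}=\xi-\Pi_k^-\xi,\qquad
\Delta_{i,j}=M_j\cdot\xi^{[i]}/\sqrt D .
\]
The vectors $\xi^{[i]}$ do not depend on $(M_j,z_j)$. Also
$\sum_i\Delta_{i,j}=g_j$, and $\Delta_{i,j}\in\cP_i$ for $i\le k$.

\begin{lemma}\label{lem:cav}
Take any sequence of matrices $M^-$ with $\|M^-\|\le C\sqrt D$ along which
$\E\|\xi^{[i]}\|^2/D\to\tau_i$ for each $i$. For $F\in\{g,z,\zeta\}$,
\[
\E_{M_j}\Big[1_\cG\,\big\|\Pi_kF_j
-\bar F(y_j,\Delta_{1,j},\dots,\Delta_{k,j})\big\|_2^2\Big]\to0 .
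\]
\end{lemma}
\begin{proof}
\emph{(i) Overlaps.} By Lemma~\ref{lem:cum}(c), there are local fields
$\tilde\xi^{[i]}$ with $\E\|\xi^{[i]}-\tilde\xi^{[i]}\|^2\le\delta d$. The
differences are polynomials in $y^-$ of degree at most $k$. By
Lemma~\ref{lem:cum}(a), in every $L^m$ they are $O(\sqrt{\delta d})$, and the
$\xi^{[i]}$ are $O(\sqrt d)$.

For local fields $v,v'$, the variance of $\ip{v,v'}$ is a sum of two traces of
products of covariances and of $\ip{\kappa(v,v',v,v'),I\otimes I}$. It is $O(d)$
by Lemma~\ref{lem:cum}(b). The $\xi^{[i]}$ are orthogonal in $L^2$. Letting
$\delta\to0$ after $d\to\infty$, we get
$\ip{\xi^{[i]},\xi^{[l]}}/D\to\tau_i1_{i=l}$ in every $L^m$. Consequently, when
$M_j$ is also random, $(\Delta_{i,j})_i$ converges in law to $(\Delta_i)_i$ with
bounded moments.

\emph{(ii) Hermite products.} Let $\mathsf H$ be the polynomial that defines the
Wick product of $\Delta_{i_1},\dots,\Delta_{i_N}$ in the scalar model. Its
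weight is $i_1+\dots+i_N$. Suppose this weight exceeds $m$, where $m\le k$. We
claim that
\begin{equation}\label{eq:orth}
\E_{M_j}\big\|\Pi_m^-\mathsf H(\Delta_{1,j},\dots,\Delta_{k+1,j})\big\|_2^2\to0 .
\end{equation}
By (i), up to $o(1)$ in $L^2$, we may replace $\mathsf H$ by the Wick product
with respect to $M_j$. This is
$D^{-N/2}\ip{H_N(M_j),\xi^{[i_1]}\otimes\dots\otimes\xi^{[i_N]}}$. Put
$Z=\tilde\xi^{[i_1]}\otimes\dots\otimes\tilde\xi^{[i_N]}$. By the Wiener
isometry, H\"older's inequality and Lemma~\ref{lem:cum}(a), the left side of
\eqref{eq:orth} is at most
\[
Cd^{-N}\sum_{l\le m}\|\kappa(Z,(y^-)^{\times l})\|^2+C\delta+o(1).
\]
We expand each cumulant by the formula for cumulants of products \cite{LS}. It
is a sum over partitions of the $N$ fields and the $l$ copies of $y^-$ in which
every block contains a field. Each term is the tensor product of the cumulants
of the blocks.

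By Lemma~\ref{lem:cum}(b), each block has squared norm at most $C_\delta d$. So
partitions with fewer than $N$ blocks contribute $o(1)$. In a partition with $N$
blocks, each block has the form $\kappa(\tilde\xi^{[i]},(y^-)^{\times l'})$. By
Lemma~\ref{lem:cum}(a), its squared norm is at most $Cd$, with $C$ independent
of $\delta$. Since the weight exceeds $l$, some block has $l'<i$. For that block
$\Pi_{l'}^-\xi^{[i]}=0$, so its squared norm is at most $C\delta d$. Letting
$\delta\to0$ proves \eqref{eq:orth}.

\emph{(iii) Projection.} When $M_j$ is random, $g_j$ converges to $N(0,1)$ in
total variation. Projections are contractions, and the coefficients of $\bar F$
are continuous in $F\in L^2$. So we may replace $\sigma'$ in $\zeta$ by a
bounded continuous function.

The polynomial $\bar F(y_j,\Delta_{\cdot,j})$ lies in $\cP_k$. It remains to
test the residual $e=F-\bar F$ against $P\in\cP_k$ with $\|P\|_2=1$. Write
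$P=\sum_ly_j^lP_l(y^-)$, where $\deg P_l\le k-l$. Taylor's formula gives
$P_l=\sum_i(-y_j)^i\partial_j^{l+i}P/(l!\,i!)$. So $\|P_l\|_2\le C$ on $\cG$, by
Lemma~\ref{lem:cum}(a). With $e_l=\E_{z_j}[e\,y_j^l]$, we obtain
\[
\|\Pi_ke\|_2\le C\sum_{l\le k}\|\Pi^-_{k-l}e_l\|_2 .
\]
Each $e_l$ is a fixed continuous function of $(\Delta_{i,j})_{i\le k+1}$ with
polynomial growth. In the scalar model $e\perp\cV$. Hence the Hermite expansion
of $e_l$ contains only terms of weight above $k-l$. Truncate this expansion. By
(i), the remainder has arbitrarily small $L^2$ norm in the limit. By
\eqref{eq:orth}, the projection of each retained term tends to $0$.
\end{proof}

\subsection{The Best Polynomial Predictor}
Let $v_i(M)=\E\|\xi-\Pi_i\xi\|^2/D$. Removing row $j$ changes $v_i(M)$ by
$o(1)$, uniformly in $j$ and on $\cG$. To see this, approximate $\Pi_i\xi$ by a
local field in $y$. Delete all its coefficients that have an input index equal
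to $j$. By locality their total squared norm is $O_\delta(1)$. What remains is a
polynomial in $y^-$ of degree at most $i$.

Integration by parts, first in $\xi$ and then in $z$, gives
$\E[\xi P(y)]=M^T\E[\zeta P(y)]/\sqrt D$ for every polynomial $P$. Therefore
\begin{equation}\label{eq:tap}
\Pi_k\xi=\frac{M^T}{\sqrt D}\Pi_k\zeta,\qquad
\Pi_kg=\frac{MM^T}D\Pi_k\zeta,\qquad
1-v_k(M)=\frac1D\sum_j\E[\Pi_kg_j\,\Pi_k\zeta_j].
\end{equation}
By \eqref{eq:orth} with $m=0$ and the truncation in step (iii), expectations
given $M$ converge to those of the scalar model. So, along the sequences in
Lemma~\ref{lem:cav}, $\E[\Pi_kg_j\,\Pi_k\zeta_j]$ tends to $\E[g\bar\zeta]$ in
$L^1(M_j)$ on $\cG$. The simplex of $\tau$ is compact, and the scalar model is
continuous in $\tau$. The approximation is thus uniform in $M^-$.

By symmetry in $j$, \eqref{eq:proj} and \eqref{eq:tap}, the numbers $v_i(M)$
satisfy \eqref{eq:rec} up to an error that vanishes in probability. The root is
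unique, so induction on $k$ gives $v_k(M)\to v_k$.

Write $v\approx v'$ if $\E_M[1_\cG\,\E\|v-v'\|^2]=o(d)$. Let
$\Delta_i=(\Delta_{i,j})_j$. Lemma~\ref{lem:cav} now yields
\begin{equation}\label{eq:poly}
\Pi_kF\approx\bar F(y,\Delta_1,\dots,\Delta_k)\quad(F=g,z,\zeta),\qquad
\frac1d\E\|z-\Pi_kz\|^2\to\sE_k .
\end{equation}
Here $\bar F$ is taken from the model of Definition~\ref{def:rec} and applied
coordinatewise. In particular $\sE_1=\E[a^2c_1/(a^2c_1+h)]$. So the case $k=1$
of the theorem follows from Theorem~\ref{thm:lin}, and we assume $k\ge2$ below.

\subsection{The Features Attain This Error}
Lemma~\ref{lem:feat}(a) approximates each homogeneous part of a polynomial
separately. We must therefore rule out large cancellations between these parts.
Choose $\Lambda\to\infty$ so slowly that every power of $\Lambda$ is both $o(d)$
and $o(p/d^k)$.

Consider fields $v\in\cP_i^d$ for which $d^{-1}\sum_j\E_M[1_\cG\|v_j\|_2^m]$ is
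bounded for every $m$. The fields $y$ and $\Delta_i$ are of this kind. Call $v$
\emph{tame of degree $i$} if $v\approx\tilde v$ for some $\tilde v\in\cP_i^d$
such that all homogeneous parts of all $\tilde v_j$ have $L^2$ norm at most
$\Lambda^{O(1)}$.

It suffices that this last bound holds in mean square over $j$. Indeed, only a
vanishing fraction of the coordinates then exceeds a higher power of $\Lambda$,
and these can be set to zero. Hence a field of the above kind is tame if it is
$\approx$ a sum of bounded matrices applied to tame fields.

Coordinatewise products of tame fields are tame, and the degrees add. To see
this, first arrange that $\|v_j-\tilde v_j\|_2\le\|v_j\|_2$, by replacing
$\tilde v_j$ with $0$ where necessary. Then use H\"older's inequality and the
bound $\|PP'\|_2\le C\|P\|_2\|P'\|_2$ from Lemma~\ref{lem:cum}(a).

We show by induction that $\Delta_i$ is tame of degree $i$. Insert
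\eqref{eq:poly} and \eqref{eq:proj}, at level $i$, into the second identity of
\eqref{eq:tap}. This gives
\[
\Big(1-v_{i-1}I_i+I_i\frac{MM^T}D\Big)\Delta_i\approx
\Big(\frac{MM^T}D-v_i\Big)\zeta'(y,\Delta_1,\dots,\Delta_{i-1})
-(1-\tau_iI_i)\sum_{l<i}\Delta_l .
\]
The matrix on the left has a bounded inverse, because $v_{i-1}I_i<1$. This
completes the induction.

Hence $\bar z(y,\Delta_1,\dots,\Delta_k)$ is tame of degree $k$.
Lemma~\ref{lem:feat}(a) gives $u$ with $f_u\approx\Pi_kz$ and
$\gamma\|u\|^2/d\le\Lambda^{O(1)}d^k/p\to0$. Since $\theta\le1$, we conclude
that $\cJ(0,\lambda)\le\sE_k+o(1)$.

\subsection{The Features Do No Better}
Let $u$ minimize \eqref{eq:J} at $q=0$. We have $\theta\to1$, and
\[
\cJ(0,\lambda)\ge\theta\,\E\|f_u-z\|^2/d,\qquad\E\|f_u\|^2\le Cd,\qquad
\|u\|^2\le Cpd .
\]
By Lemma~\ref{lem:feat}(b), there is $P\in\cP_{4k+1}^d$ with
$\E\|f_u-P\|^2=o(d)$. By Lemmas~\ref{lem:cum}(a) and~\ref{lem:feat}(c),
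$\|\sD_iP\|^2\le Cd$ for all $i$, and the traceless part of $\sD_iP$ has squared
norm $o(d)$ for $i>k$. Traces here are over the $i$ derivative indices.

Let $\tilde v$ be the local approximation of $\Pi_kz$ from
Lemma~\ref{lem:cum}(c). Put $e=z-\tilde v$ and $A_i=\kappa(e,y^{\times i})$. By
\eqref{eq:appell},
\[
\E\|z-P\|^2\ge\E\|e\|^2+2\sum_{i=1}^{4k+1}\ip{A_i,\sD_i(\tilde v-P)}/i! .
\]
For $i\le k$ we have $\|A_i\|^2\le C\E\|\Pi_ke\|^2\le C\delta d$. These terms
are $O(\sqrt\delta\,d)$.

For $i>k$ we have $\sD_i\tilde v=0$, and the traceless part of $A_i$ contributes
$o(d)$. The tensor $A_i$ is local, so its contraction with $I_d$ has squared
norm $O_\delta(d)$. The adjoint of this contraction is
$A\mapsto{\rm Sym}(I_d\otimes A)$, which satisfies
$\|{\rm Sym}(I_d\otimes A)\|^2\ge cd\|A\|^2$ for symmetric $A$. This follows
from the identity
\[
\nabla\cdot\nabla(\|s\|^2Q)=(2d+4\deg Q)Q+\|s\|^2\,\nabla\cdot\nabla Q
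\]
for homogeneous $Q$, since the Laplacian is adjoint to multiplication by
$\|s\|^2$ in the Fischer inner product. So the remaining part of $A_i$ has
squared norm $O_\delta(1)$, and it also contributes $o(d)$.

Finally $\E\|e\|^2\ge\E\|z-\Pi_kz\|^2$. Letting $\delta\to0$ and using
\eqref{eq:poly} gives $\cJ(0,\lambda)\ge\sE_k-o(1)$.

Thus $\cJ(0,\lambda)\to\sE_k$ for every $\lambda>0$. By Lemma~\ref{lem:fix},
$\partial_\lambda\cJ(0,\lambda)\to0$. Theorem~\ref{thm:de} gives
$\Etr\to\sE_k$, and Proposition~\ref{prop:ext}(a) gives $\Ete\to\sE_k$.\qed

\section{Other proofs}\label{app:other}
\subsection{The Hidden Manifold Model}
Put $r_j=\|M_j\|/\sqrt D$. Both $\|M\|$ and
$\sqrt D\,(\sum_j(r_j-1)^2)^{1/2}$ are $1$-Lipschitz in $M$, with means
$O(\sqrt d)$. So $\cG$ has probability at least $1-e^{-cd}$. On $\cG$, the
vector $x$ is a $C$-Lipschitz image of $\xi$. Moreover $|\E x_j|$ and
$|\|x_j\|_2-1|$ are at most $C|r_j-1|$. This gives Assumption~\ref{as:data}.

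With probability tending to $1$, all entries of $MM^T/D-I$ are
$O(\sqrt{\log d/d})$. By Mehler's formula,
$\Cov(x)-\nu_1^2MM^T/D-(1-\nu_1^2)I$ then has off-diagonal entries
$O(\log d/d)$ and diagonal entries $o(1)$. Its squared Frobenius norm is $o(d)$,
so the limiting spectra agree.

By \eqref{eq:crude}, the complement of $\cG$ is negligible in expectation when
$p$ is polynomial in $d$. Hence the limits in Theorems~\ref{thm:lin}
and~\ref{thm:stair} also hold for the expected errors considered in \cite{GM}.

\subsection{Proof of Corollary~\ref{cor}}
(a) By Lemma~\ref{lem:fix},
$\partial_q\cJ\ge\partial_qJ=\Var(f_u-z)/d$. By Lemma~\ref{lem:feat}(d), this is
at least the error of the best affine predictor, minus $o(1)$. That error tends
to $\sE_1=\E[a^2c_1/(a^2c_1+h)]$, and $c_1\ge1-\nu_1^2$.

(b) Let $\Sigma=\E yy^T$, $e=z-\sqrt h\,\Sigma^{-1}y$ and
$Q(y)=\Sigma\,(y_j^2)_j$. Then $\E\|e\|^2/d\to\sE_1$ and $\E\|Q\|^2\le Cd$.
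Integration by parts in $z$ gives
\[
\frac1d\E\ip{e,Q}=\frac{\sqrt h}d\sum_j\big(2\Sigma_{jj}\E y_j-\E y_j^3\big)
\to-\sqrt h\,a^3\,\E\sigma(g)^3\ne0 .
\]
Approximate $\sqrt h\,\Sigma^{-1}y+sQ$ by Lemma~\ref{lem:feat}(a). The penalty
is at most $C(d+s^2d^2)/p$. For $s$ of the right sign, we get
$\cJ(0,\lambda)\le\sE_1-c|s|+Cs^2+o(1)$. Take $|s|$ small, and use
$\Etr\le\Phi(0,\lambda)$ and Proposition~\ref{prop:ext}(a).

(c) Let $v=\lim v_k$. Realize all the scalar models on one space, with
$g=\sum_{i\ge1}\Delta_i+\sqrt v\,N'$. The spaces $\cV$ increase to the set of
all polynomials in $y,N_1,N_2,\dots$. These variables are sub-Gaussian, so such
polynomials are dense in the corresponding $L^2$ space. Hence $\bar z$ and
$\bar\zeta$ converge to the conditional expectations given $y$ and
$\sum_i\Delta_i$. By \eqref{eq:rec} and \eqref{eq:proj},
$\psi_D(1-v_k)=v_k\E\bar\zeta^2$. Passing to the limit gives $v>0$, equation
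\eqref{eq:amp}, and $\sE_k\downarrow\sE_\infty$.

Suppose that $v^*\le v_{k-1}$ solves \eqref{eq:amp}. A projection on polynomials
is no larger in norm than the conditional expectation. So the right side of
\eqref{eq:rec} at $v^*$ is at most $\psi_D(1-v^*)$. Hence $v_k\ge v^*$. By
induction, $v$ is the largest solution.

(d) Let $\delta=\sqrt h/a$ and $g_0=\sqrt{1-v}\,N_1$, and put
$\mathsf m=\E\Var(N'\mid y,N_1)$. Integration by parts gives
$\E[N'\mid y,N_1]=\sqrt v\,\E[\zeta\mid y,N_1]$. So \eqref{eq:amp} reads
$1-\mathsf m=\psi_D(1-v)$. Estimating $g$ by $\sigma^{-1}(y/a)$ shows that
$v(1-\psi_D)\le v\mathsf m\le C\delta^2$. Thus $v\to0$ as $t\to0$, and
$b=\sqrt v\,\sigma'(g_0)/\delta$ is bounded. By dominated convergence,
\[
(y/a-\sigma(g_0))/\delta=bN'+z+o(1)\quad\text{in }L^2 .
\]
Estimate $z$ and $N'$ linearly from this quantity, given $g_0$. This yields
\[
\sE_\infty\le\E\frac{b^2}{1+b^2}+o(1),\qquad
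\mathsf m\le\E\frac1{1+b^2}+o(1).
\]
Hence $\sE_\infty\le1-\mathsf m+o(1)\le\psi_D+o(1)$.\qed

\end{document}
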